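# A Short Proof of the Extended Identifiability Theorem for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the extended identifiability theorem for Independent Component Analysis (ICA) stated by Boscolo, Pan and Roychowdhury. We consider a sphered, square, full-rank mixture of independent real sources with finite variances and finite differential entropies, any number of which may be gaussian. We show that an orthogonal unmixing matrix minimizes the sum of the output entropies if and only if it recovers every non-gaussian source, up to scaling and permutation. The proof applies one inequality for characteristic functions twice, from the sources to the outputs and back. It needs no smoothness of the densities, allows the characteristic functions to vanish, and uses neither the Darmois–Skitovich theorem nor the entropy power inequality.

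## 1 Introduction

Comon's identifiability theorem [1] guarantees that independent sources, at most one of them gaussian, can be recovered from a full-rank linear mixture. Cruces et al. [2] studied the extraction of non-gaussian sources by entropy minimization. Boscolo, Pan and Roychowdhury [3] then stated the extension considered here: minimizing the sum of the output entropies recovers all the non-gaussian sources, however many gaussian ones are present. Their argument examines first-order optimality conditions, assuming regular densities and characteristic functions without zeros.

To determine the global minima, one must find the orthogonal matrices that preserve independence. Three approaches to this step are known to us. The classical one [1] invokes the Darmois–Skitovich theorem, whose usual proof rests on the theorems of Marcinkiewicz and Cramér (see [4] for a recent account).

The second, and the simplest we know of, is that of Theis [5], who uses the fact that independence makes the Hessian of the logarithmic density, or characteristic function, diagonal. The short version in [6] assumes twice continuously differentiable log-densities, which excludes uniform and Laplacian sources. For general sources one takes logarithms of characteristic functions, differentiates twice and solves the resulting differential equation. A further argument is then needed, because the logarithms exist only away from the zeros of these functions.

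The third approach goes back to Donoho [7] and Huber [8], and uses an inequality saying that mixing brings a signal closer to the gaussian. Ryu and Kim [9] apply the entropy power inequality, with its equality case, to the rows of an orthogonal matrix. Laplante et al. [10] and Jha et al. [11] use the strict subadditivity of the squared Wasserstein distance to the gaussian, whose two-variable case is in [12]. The deduction is short, but the strict inequality requires substantial results from information theory or optimal transport.

In this paper, we follow the third approach with a measure of non-gaussianity for which the strict inequality is proved in a single display. Characteristic functions enter only through the facts used in the textbook proof of the central limit theorem. The logarithms, the Hessian, the differential equation and the treatment of zeros all disappear.

Two ingredients are borrowed. The measure is a variant of the Fourier metrics of Gabetta, Toscani and Wennberg [13], whose subadditivity is well known. Applying an inequality to a rotation and to its inverse is a device that we recall from proofs of Kac's characterization of the gaussian law (see [14][15]). What we add is the weight \(\omega^2+\omega^4\), which makes strictness immediate with only two moments, and the resulting proof of the theorem.

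## 2 Mixture Model and Objective Function

Let \(s_1,\dots,s_N\) be independent real sources with finite, non-zero variances, and let \(x=As\), where \(A\) is a full-rank \(N\times N\) matrix. Stationary signals have time-independent laws, so we treat them as random variables. We number the sources so that \(s_1,\dots,s_M\) are gaussian and the others are not.

Call a random variable *standardized* if it has zero mean and unit variance. After removing the means and absorbing the scale factors into \(A\), the sources are standardized. As in [3], the mixture is sphered, that is, multiplied by \(\mathrm{Cov}(x)^{-1/2}\). We keep the names \(x\) and \(A\) for the result, so that \(AA^T=\mathrm{Cov}(x)=I\). The outputs are \(y=Bx\), and the problem is

\[
\min_B\; F(B)\triangleq\sum_{i=1}^N H(y_i)\qquad\text{s.t.}\quad BB^T=I, \tag{1}
\]

where \(H\) is the differential entropy. Whenever we discuss (1), the sources are assumed to have densities with finite entropies.¹

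The matrix \(C=BA=[c_{ik}]\) is orthogonal. Hence the outputs are standardized, and

\[
y=Cs,\qquad s=C^Ty,\qquad \sum_i c_{ik}^2=\sum_k c_{ik}^2=1. \tag{2}
\]

We use two basic facts of information theory [16, Ch. 8]. First, \(H(Cs)=H(s)+\log|\det C|\), which here gives \(H(y)=H(s)\). Second, the mutual information \(I(y_1,\dots,y_N)=\sum_iH(y_i)-H(y)\) is non-negative, and vanishes exactly when the \(y_i\) are independent. Thus

\[
F(B)=\sum_{k=1}^N H(s_k)+I(y_1,\dots,y_N). \tag{3}
\]

The last term vanishes for \(B=A^T\), which gives \(y=s\). Therefore the minimum in (1) is attained, and *the minimizers are exactly the orthogonal matrices whose outputs are independent.*

¹ Both finiteness assumptions are implicit in [3], where the data is sphered and \(H(x)\) is dropped from the objective as a constant. The one on the entropies cannot be omitted. If there are three non-gaussian sources and \(H(s_1)=-\infty\), every \(B\) that extracts \(s_1\) has \(F(B)=-\infty\), even if it leaves the other two mixed.

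## 3 Proving the Extended Identifiability Theorem

In this section, we find all the orthogonal matrices \(C\) for which \(y=Cs\) has independent components. Write \(\Phi_X(\omega)=E[e^{j\omega X}]\) for the characteristic function of \(X\), and \(\gamma(\omega)=e^{-\omega^2/2}\) for that of the standard gaussian. Characteristic functions are continuous, have modulus at most one, determine the law, and multiply when independent variables are added. Moreover, if \(X\) is standardized, then \(\Phi_X(\omega)=1-\omega^2/2+o(\omega^2)\) as \(\omega\to0\) [17, Ch. XV].

For a standardized \(X\), define

\[
J(X)\triangleq\max_{\omega\neq0}\frac{|\Phi_X(\omega)-\gamma(\omega)|}{\omega^2+\omega^4}. \tag{4}
\]

The ratio is continuous for \(\omega\ne0\). It tends to zero as \(\omega\to0\), since the numerator is \(o(\omega^2)\), and as \(|\omega|\to\infty\), since the numerator is at most 2. Hence the maximum is finite and is attained at some \(\omega\neq0\). It is positive exactly when \(X\) is non-gaussian.

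**Lemma 1.** *Let \(X_1,\dots,X_N\) be independent and standardized, and let \(Y=\sum_k a_kX_k\), where the \(a_k\) are real and \(\sum_k a_k^2=1\). Then*

\[
J(Y)\le\sum_{k=1}^N a_k^2\,J(X_k), \tag{5}
\]

*and the inequality is strict if \(0<|a_k|<1\) for some non-gaussian \(X_k\).*

*Proof.* Complex numbers of modulus at most one satisfy \(|\prod_k u_k-\prod_k v_k|\le\sum_k|u_k-v_k|\), as is seen by replacing the factors one at a time. Choose \(\omega\ne0\) attaining the maximum in (4) for \(Y\). Since \(\gamma(\omega)=\prod_k\gamma(a_k\omega)\),

\[
\begin{aligned}
(\omega^2+\omega^4)\,J(Y)
&=\Big|\prod_k\Phi_{X_k}(a_k\omega)-\prod_k\gamma(a_k\omega)\Big|\\
&\le\sum_k\big|\Phi_{X_k}(a_k\omega)-\gamma(a_k\omega)\big|\\
&\le\sum_k\big(a_k^2\omega^2+a_k^4\omega^4\big)\,J(X_k)\\
&\le(\omega^2+\omega^4)\sum_k a_k^2\,J(X_k).
\end{aligned} \tag{6}
\]

The last step uses \(a_k^4\le a_k^2\). It is strict if some \(k\) has both \(0<|a_k|<1\) and \(J(X_k)>0\). ∎

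Suppose now that the outputs are independent. By (2), Lemma 1 applies both to \(s_k=\sum_i c_{ik}y_i\) and to \(y_i=\sum_k c_{ik}s_k\). Summing each family of inequalities gives

\[
\sum_k J(s_k)\;\le\;\sum_{i,k}c_{ik}^2J(y_i)\;=\;\sum_iJ(y_i)\;\le\;\sum_{i,k}c_{ik}^2J(s_k)\;=\;\sum_kJ(s_k). \tag{7}
\]

The two ends agree, so none of the summed inequalities is strict. By Lemma 1, \(c_{ik}\in\{0,1,-1\}\) for every \(i\) and every \(k>M\).

The columns of \(C\) have unit length, so each column \(k>M\) has exactly one non-zero entry \(c_{ik}=\pm1\). The rows also have unit length, so this entry is alone in its row, and \(y_i=\pm s_k\). The remaining \(M\) rows are orthonormal and vanish outside the first \(M\) columns. In other words,

\[
BA=P\begin{bmatrix}Q&0\\0&I_{N-M}\end{bmatrix}, \tag{8}
\]

where \(P\) is an \(N\times N\) signed permutation matrix and \(Q\) is an \(M\times M\) orthogonal matrix.

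Conversely, suppose that (8) holds. The vector \((s_1,\dots,s_M)^T\) is standard gaussian and independent of the other sources, and the same is true of its image under \(Q\). Hence the outputs are independent. Together with the conclusion of Section 2, this completes the proof of the following result.

**Theorem 1 (Extended ICA Identifiability Theorem).** *Let \(s_1,\dots,s_N\) be independent real sources with finite variances and finite differential entropies, exactly \(M<N\) of which are gaussian. Let \(x=As\) be any square, full-rank mixture of them, normalized and sphered as in Section 2. Then the minimum in (1) is attained, and the minimizers are exactly the matrices \(B\) of the form (8), with \(P\) any signed permutation matrix and \(Q\) any orthogonal matrix. In particular, every solution of (1) reconstructs all \(N-M\) non-gaussian sources, up to scaling and permutation.*

Problem (1) does not involve \(M\), which therefore need not be known. When \(M\le1\), the matrix (8) is a signed permutation and all the sources are recovered, as in Comon's theorem. Being global minimizers, the matrices given by (8) also satisfy the first-order conditions studied in [3] wherever \(F\) is differentiable.

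Notice also that the equivalence between independence of the outputs and (8) was proved without densities or entropies. If (1) is replaced by the minimization of \(I(y_1,\dots,y_N)\), defined as the relative entropy of the joint law with respect to the product of its marginals, the same conclusion holds for all independent sources with finite, non-zero variances, including discrete ones.

## 4 Conclusions

For sphered, square, full-rank mixtures of independent sources with finite variances and entropies, the extended identifiability theorem follows from the entropy identity (3) and the two chains of inequalities (6) and (7). The proof describes all the global minima, and dispenses with the smoothness and non-vanishing assumptions of [3]. Its brevity comes from the weight in (4): the term \(\omega^2\) keeps the measure finite with only two moments, and the term \(\omega^4\) makes the inequality strict whenever a non-gaussian source is mixed with another source.
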